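# Sharp Thresholds on Models and Rounds for Federated Clustering by Loss Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many models a federated server must broadcast to recover client clusters from loss vectors. The setting is mixed linear regression in dimension $d$, with $K$ clusters, $M$ clients, $n$ points per client per round, separation $\Delta$ and noise level $\sigma$. The recovery theorem of Bhatia et al. for *CLoVE* starts from $d$ models. We show that the one-shot threshold is $8(1+\sigma^2)d\log M/(n\Delta^2)$ models, including the constant. We then give an algorithm, *PLoVE*, in which every extra round divides this number by a factor of order $Mn^2/(K^2d)$, until about $K$ models remain. It needs no warm start and no eigengap. A lower bound for all adaptive loss-vector protocols matches this trade-off up to constants for fixed $K$ and a fixed number of rounds. For two antipodal clusters, we obtain the leading constant for every fixed number of rounds.

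## 1 Introduction

In Clustered Federated Learning (CFL), clients fall into $K$ unknown groups, and the server wants one model per group. The difficulty is to find the groups before any useful model exists. *IFCA* (Ghosh et al., 2020) sends each client to its lowest-loss model, and its analysis requires a warm start.

*CLoVE* (Bhatia et al., 2025) instead clusters the clients' vectors of losses on several models. Its main theorem states that, for mixed linear regression, $d$ orthonormal models give exact recovery in one shot. The hypothesis is $dK^4\operatorname{polylog}M=o(nM)$, and the failure probability is $\delta+1/\operatorname{polylog}M$. Broadcasting $d$ models costs $d^2$ numbers, and the resulting loss vector is as long as a gradient. The theorem therefore leaves open whether *short* loss vectors suffice without a warm start.

In this paper we answer that question. Our **contributions** are:

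- **A sharp one-shot threshold.** We find the necessary and sufficient number of models, up to a factor $1+o(1)$. It is $o(d)$ once $n\gg\log M$.
- **A trade-off between models and rounds.** With $O(K+\log(T/\delta))$ models per round, $T=O(1+\log d/\log n)$ rounds suffice.
- **Weaker conditions.** The total data requirement becomes $nM\gtrsim dK^2$, and the failure probability becomes $\delta$.
- **Lower bounds for adaptive servers.** They allow unlimited computation and arbitrary aggregation weights.

The orders of magnitude above assume constant $\Delta$ and $\sigma$ and balanced clusters. We also need $n\gtrsim\log(M/\delta)$. The hypothesis of Bhatia et al. does not state such a condition, but $n\gtrsim\log M$ is unavoidable for fixed $\sigma>0$. Even with known models, the best test between two clusters at distance $\Delta$ errs with probability at least $\Phi(-\Delta\sqrt n/2\sigma)$. Our proofs do not use their lemmas.

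## 2 Related Work

Sinha and Chatterjee (2026) describe how lowest-loss assignment collapses from bad initializations in a two-group linear model, and how rerouting can repair it.

When the server has raw data or $d$-dimensional statistics of individual clients, much is known. Kong et al. (2020) use $\tilde O(dK^2)$ points in total, with some batches of size $\tilde O(\sqrt K)$. Jain et al. (2023) allow more general distributions. Cao et al. (2026) learn the mixture in polynomial time from single points. We do not improve those sample bounds. Our question is how little the server needs to see.

The closest algorithm is that of Su et al. (2022), which converges globally for more general data than ours. It uses order $K\log(dnM)$ steps of federated orthogonal iteration, and its anchor clients report individual $d$-dimensional iterates. *PLoVE* is also an orthogonal iteration with noise (cf. Hardt and Price, 2014). Like Kong et al. and Su et al., it multiplies statistics of two independent sub-batches. What we add is an implementation by loss vectors and a gap-free analysis that keeps the leading constant of the growth rate.

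The constant $8\log M$ is familiar from exact recovery in Gaussian mixtures (Ndaoud, 2018; Chen and Yang, 2020). Our clustering step uses spectral projection (Vempala and Wang, 2004) or resilient subsets (Steinhardt et al., 2018).

The idea of bounding query overlaps by an information recursion comes from Price and Woodruff (2013) and Simchowitz et al. (2017, 2018). The latter treat spiked Wigner matrices, including batched queries. We adapt the recursion to regression data and add a change of measure that reaches the exact-recovery threshold.

## 3 Probe-driven Federated Clustering

In every round, client $i$ of cluster $s(i)$ draws $n$ fresh points
$$y=\langle\theta^*_{s(i)},x\rangle+\epsilon,\qquad x\sim\mathcal N(0,I_d),\quad \epsilon\sim\mathcal N(0,\sigma^2),$$
with all features and noises independent. Write $\mathcal L^i(\theta)$ for its mean squared error on a specified sub-batch, and put $\tau^2=1+\sigma^2$.

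**Protocols.** An *$N$-model, $T$-round loss-vector protocol* proceeds as follows.

- In each round, the server broadcasts $N$ models and receives every client's losses on them, on sub-batches of its choice.
- In each round $t<T$, it then chooses $N$ linear combinations of the clients' sub-batch gradients at these models. It receives only these $N$ vectors.
- After round $T$, it outputs a partition of the clients.

All choices may be randomized and may depend on earlier answers. The protocol *succeeds* if its partition is the true one. With gradient averaging, both *IFCA* and *CLoVE* belong to this class, because they use gradients only through cluster averages.

For a sub-batch of size $n'$, let $g_i=\frac1{n'}\sum yx$. Then
$$\frac{\mathcal L^i(0)-\mathcal L^i(rv)}{2r}=\langle g_i,v\rangle-\frac r{2n'}\sum\langle x,v\rangle^2,\qquad \nabla\mathcal L^i(0)=-2g_i.\tag{1}$$
So losses reveal projections of $h_i=\tau^2g_i/\mathcal L^i(0)$, which is an unbiased estimate of $\theta^*_{s(i)}$. Subtracting $\mathcal L^i(0)$ removes the fluctuation shared by all entries of a loss vector.

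**Algorithm 1: Probing with Loss Vector Embeddings (*PLoVE*).** Take $n$ even and $\eta\le1/200$. Set $n_t=n/2$ for $t<T$ and $n_T=n$. Set $\zeta_t^2=\eta\tau^2/n_t$ and $r=\delta\zeta_T/(4TMN)$. Draw a uniformly random $V_1\in\mathbb R^{d\times N}$ with orthonormal columns. For $t=1,\dots,T$:

1. Broadcast the $N+1$ models $0,rv_1,\dots,rv_N$, where the $v_j$ are the columns of $V_t$.
2. From the losses on each client's first $n_t$ points, form the $M\times N$ matrix
$$(A_t)_{ij}=\tau^2\,\frac{\mathcal L^i(0)-\mathcal L^i(rv_j)}{2r\,\mathcal L^i(0)}+\mathcal N(0,\zeta_t^2),$$
where the server adds independent noise.
3. If $t<T$, let $W_t$ be an orthonormal basis of the column space of $A_t$. Let $H'_t$ have as rows the vectors $h_i$ of the remaining half-batches. Obtain $H_t'^{\top}W_t$, which by (1) consists of $N$ weighted sums of gradients. Add independent $\mathcal N(0,\zeta_t^2)$ noise to its entries, and let $V_{t+1}$ be an orthonormal basis of the resulting column space.

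Finally, apply Algorithm 2 to the rows of $A_T$.

**Algorithm 2: Clustering step.** The inputs are a separation $D$, specified in Lemma A.3, and a lower bound $m$ on the cluster sizes. For each client $i$, build a list of candidates from the rows *other than* $i$, in one of two ways.

- **Option I (polynomial time).** Project these rows onto their top $K$ right singular vectors, or leave them unchanged if $N\le K$. List each projected row that has at least $m/2$ projected rows within distance $2\eta D$.
- **Option II (exhaustive).** Let $\ell=\lceil(m-1)/K\rceil$. List the mean of a set of $m-1$ rows if all its $\ell$-subsets have means within $2\eta D$ of that mean.

Keep a maximal $D/2$-separated subset of the list, and let $\hat a(i)$ be its point nearest to row $i$. Put $i$ and $j$ together when $\|\hat a(i)-\hat a(j)\|\le D/2$.

## 4 Theoretical analysis of *PLoVE*'s performance

We state the results here and prove them in Appendix A.

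**Assumptions:** 1) The $K\ge2$ optimal models are unit vectors at pairwise distance at least $\Delta$. 2) Every cluster has at least $m\ge4$ clients. 3) The server knows $K,m,\Delta,\sigma$.

Define the per-client signal-to-noise ratio and the per-round gain by
$$\gamma=\frac{n\Delta^2}{\tau^2},\qquad \lambda=\frac{m^2\gamma^2}{16Md}.$$
For $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$, let $\eta=\varepsilon/100$ and $C_\varepsilon=C_0/\varepsilon^2$, where $C_0$ is a large absolute constant. Put
$$b=\log(32K^2T/\delta),\qquad L=\log M+b+C_\varepsilon\omega.$$
Here $\omega=\frac Mm\log\frac{eM}m$ for Option I and $\omega=\log\frac{eM}m$ for Option II.

**Theorem 4.1 (recovery in $T$ rounds).** *Suppose $\gamma\ge C_\varepsilon L$ and $m^2\gamma\ge C_\varepsilon Md$. Let $C_\varepsilon b\le N\le d$ if $T=1$, and $C_\varepsilon(K+b)\le N\le\min(M,d)/C_\varepsilon$ if $T\ge2$. Then PLoVE succeeds with probability at least $1-\delta$ whenever*
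$$N\gamma\,\big((1-\varepsilon)\lambda\big)^{T-1}\ \ge\ 8(1+\varepsilon)\,dL.\tag{2}$$

Random probes retain a fraction $N/d$ of each squared separation. Lemmas A.2 and A.3 show that each round multiplies the guaranteed fraction by about $\lambda$. Lemma A.4 converts separation into exact recovery.

The remaining theorems concern sequences of problems with $M\to\infty$ and $\varepsilon$ fixed.

**Theorem 4.2 (sharp one-shot threshold).** *Let $N_1=8d\log M/\gamma$. Suppose $m=M^{1-o(1)}$, and that $\gamma/\log M$, $m^2\gamma/(Md)$ and $N_1/\log K$ all tend to infinity.*

1. *One round with $(1+\varepsilon)N_1$ models succeeds with probability $1-o(1)$. Option I suffices if $\frac Mm\log\frac{eM}m=o(\log M)$.*
2. *Take any optimal models with $\|\theta_1^*-\theta_2^*\|=\Delta$ and apply a uniformly random rotation. Divide $2m$ clients between clusters 1 and 2 by fair coins. Then every one-round protocol with at most $(1-\varepsilon)N_1$ models succeeds with probability $o(1)$.*

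For several rounds we use the following **planted instance**, defined when $K=2$ or $\Delta\le\sqrt2$. Fix orthonormal $\theta_3^*,\dots,\theta_K^*$ and a vector $\mu$ orthogonal to them with $\|\mu\|^2=1-\Delta^2/4$. Let $E$ be the orthogonal complement of all these vectors. Draw $u$ uniformly from the unit sphere of $E$, and set $\theta^*_{1,2}=\mu\pm\Delta u/2$.

Divide $2m$ clients between these two clusters by independent fair signs $z_i$, so that each receives $(1+o(1))m$ clients with high probability. The other clients have fixed labels in the remaining clusters. For $\sigma>0$, put
$$\gamma_0=\frac{n\Delta^2}{\sigma^2+\Delta^2/4},\qquad\lambda_0=\frac{m\gamma_0^2}{8d},\qquad\psi=1+\frac{\Delta^2}{4\sigma^2},$$
$$J=NT\log(4mn\psi),\qquad L_0=\log(m/J).$$

**Theorem 4.3 (adaptive lower bound).** *Suppose $K=o(d)$ and $\log\psi=o(\lambda_0)$, and that $\gamma_0/\log m$, $m\gamma_0/d$ and $L_0$ tend to infinity. On the planted instance, every $N$-model, $T$-round protocol succeeds with probability at most*
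$$(1+\varepsilon)^T\,\frac{N\gamma_0\lambda_0^{T-1}}{8dL_0}+o(1).$$

For two antipodal clusters, a variant of *PLoVE* without sample splitting attains this threshold.

**Theorem 4.4 (sharp threshold for every fixed $T$).** *Consider the planted instance with $K=2$, $\Delta=2$ and $M=2m$. Fix $T$ and $\sigma>0$, and let*
$$N_T=\frac{2\tau^2d\log M}{n}\left(\frac{\tau^4d}{Mn^2}\right)^{T-1}.$$
*Suppose $n/\log M$, $nM/d$ and $N_T$ tend to infinity, and $N_T\log n=M^{o(1)}$. Then a polynomial-time $T$-round protocol with $(1+\varepsilon)N_T$ models succeeds with probability $1-o(1)$. Every $T$-round protocol with at most $(1-\varepsilon)N_T$ models fails with probability at least $\varepsilon-o(1)$.*

**Corollary 4.5 (exact number of rounds).** *Fix $\Delta\le\sqrt2$ and $\sigma>0$. Let $M/m=d^{o(1)}$ and $N/K\to\infty$. Let $n,M,N$ equal $d^{e_n+o(1)},d^{e_M+o(1)},d^{e_N+o(1)}$, where $e_n>0$ and $e_M>1-e_n>e_N\ge0$. Suppose the fraction in*
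$$T^*=1+\left\lceil\frac{1-e_n-e_N}{2e_n+e_M-1}\right\rceil$$
*is not an integer. Then PLoVE with Option I succeeds in $T^*$ rounds with probability $1-o(1)$. On the planted instance, every $N$-model protocol with fewer rounds succeeds with probability $o(1)$.*

After recovery, training is ordinary regression. We record the standard consequence, including its noise floor.

**Corollary 4.6 (convergence).** *After successful recovery, run $t$ rounds of gradient averaging in each cluster, starting from $0$ with step size $1/2$. Let $\varrho=C\sqrt{(d+\log(Kt/\delta))/(mn)}$ for a suitable absolute constant $C$. If $\varrho\le1/2$, then with probability at least $1-\delta$ all models satisfy $\|\theta_k-\theta_k^*\|\le\varrho^t+2\varrho\sigma$.*

## 5 Performance Comparison

Our comparison is analytical. Take the regime of Bhatia et al., where $\Delta\asymp1$, $\sigma\lesssim1$ and $m\asymp M/K$. Then $L\asymp\log(M/\delta)$ for Option II, and $L\asymp\log(M/\delta)+K\log K$ for Option I. The *PLoVE* rows assume $n\gtrsim L$ and the upper limit on $N$ in Theorem 4.1.

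| Method | Rounds | Models per round | Condition on $nM$ |
|---|---|---|---|
| *CLoVE* | $1$ | $d$ | $\gg dK^4\operatorname{polylog}M$ |
| *PLoVE* | $1$ | $O(dL/n+b)$ | $\gtrsim dK^2$ |
| *PLoVE* | $T$ | $O\big(\frac{dL}n(\frac{CK^2d}{Mn^2})^{T-1}+K+b\big)$ | $\gtrsim dK^2$ |
| *PLoVE* | $O(1+\frac{\log d}{\log n})$ | $O(K+b)$ | $\gtrsim dK^2$ |

For example, let $M=d$ and $n=\sqrt d$, with $K$ and $\delta$ fixed. One shot needs $\Theta(\sqrt d\log d)$ models, whereas two rounds need only $O(1)$.

## 6 Conclusion

Exact recovery does not require $d$ models, and extra rounds reduce the required number geometrically. For fixed $K,T,\Delta,\sigma>0$ and balanced clusters, the thresholds in Theorems 4.1 and 4.3 agree up to a constant whenever $J\le m^{1-\Omega(1)}$.

Some gaps remain. For growing $K$, the gains $\lambda$ and $\lambda_0$ differ by a factor of order $K$. Our multi-round algorithm uses weighted gradient sums, so it does not establish convergence of unmodified *CLoVE*. The lower bound does not cover several local training steps.

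## Appendix A: Theoretical analysis

### A.1 Background

Matrix norms are operator norms unless marked otherwise, and $C,c$ denote absolute constants. The map $\phi(S)=I-(I+S)^{-1}$ is monotone on positive semidefinite matrices. Put $c_1=1-5\eta$.

Call a random matrix *$\kappa$-dominated* if its entries are jointly centered Gaussian with covariance $\preceq\kappa^2I$. Multiplication on either side by a fixed contraction preserves this property. For every $b>0$, each of the following holds with probability at least $1-e^{-b}$.

- **(G1)** A $\kappa$-dominated $p\times q$ matrix has norm at most $\kappa(\sqrt p+\sqrt q+\sqrt{2b})$.
- **(G2)** A standard Gaussian $p\times q$ matrix with $p\le q$ has $p$-th singular value at least $\sqrt q-\sqrt p-\sqrt{2b}$.

For standard Gaussian matrices, see Davidson and Szarek (2001). For (G1) in general, add an independent Gaussian matrix to raise the covariance to $\kappa^2I$. Jensen's inequality then bounds the expected norm by $\kappa(\sqrt p+\sqrt q)$, and Gaussian concentration gives the tail.

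Let $R$ be a fixed $d\times k$ matrix with orthonormal columns. Then $R^\top V_1$ is distributed as the first $N$ columns of $(\Gamma\Gamma^\top)^{-1/2}\Gamma$, with $\Gamma$ a standard Gaussian $k\times d$ matrix. So if $C(k+b)/\eta^2\le N\le d$, (G1) and (G2) give
$$R^\top V_1V_1^\top R\succeq(1-\eta)\tfrac NdI\quad\text{with probability at least }1-2e^{-b}.\tag{3}$$

### A.2 Recovery guarantees

Let $\Theta$ be the $M\times d$ matrix with rows $\theta^*_{s(i)}$. Let $H_t$ have as rows the vectors $h_i$ computed from the first $n_t$ points. The *ideal run* is Algorithm 1 with $A_t$ replaced by $H_tV_t$ plus the server's noise. Let $\mathcal G$ be the event that $\mathcal L^i(0)\ge\tau^2/(1+\eta)$ on every sub-batch used, and put
$$\kappa_t^2=(1+2\eta)\tau^2/n_t.$$

**Lemma A.1.** *We have $\mathbb P(\mathcal G^c)\le2MTe^{-c\eta^2n}$. The real and ideal runs can be coupled so that $\mathbb P(\mathcal G\text{ holds and they differ})\le\delta/4$. Given all responses $y$, on $\mathcal G$, the vectors $h_i$ of all sub-batches are independent Gaussians with means $\theta^*_{s(i)}$ and covariances $\preceq(\kappa_t^2-\zeta_t^2)I$.*

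*Proof.* The first claim is a $\chi^2$ tail bound and a union bound.

For the second, use the same data in both runs. While they agree, (1) shows that on $\mathcal G$ corresponding entries differ, before the server's noise, by at most $\frac r{n_t}\sum\langle x,v_j\rangle^2$. This quantity has mean $r$. Shifting $\mathcal N(0,\zeta^2I)$ by $w$ changes it by at most $\|w\|_1/\zeta$ in total variation. Maximal coupling in each round therefore fails on $\mathcal G$ with total probability at most $TMNr/\zeta_T=\delta/4$.

For the third, write $\theta=\theta^*_{s(i)}$. Then $x\mid y\sim\mathcal N(y\theta/\tau^2,\ I-\theta\theta^\top/\tau^2)$. Hence, given the responses,
$$h_i\sim\mathcal N\Big(\theta,\ \frac{\tau^4}{n_t\mathcal L^i(0)}\big(I-\theta\theta^\top/\tau^2\big)\Big).\tag{4}$$
On $\mathcal G$, the scalar factor is at most $(1+\eta)\tau^2/n_t$. ∎

In the rest of this subsection we study the ideal run, conditioned on responses in $\mathcal G$.

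Noise could cancel a weak direction of the signal. The next lemma shows that spare columns and the server's own noise prevent this, however ill-conditioned the signal is.

**Lemma A.2.** *Fix $U\in\mathbb R^{p\times k}$ with orthonormal columns, and $B\in\mathbb R^{k\times N}$. Let $Z=Z_0+\zeta\Gamma$ be $\kappa$-dominated, where $\Gamma$ is standard Gaussian and independent of $Z_0$, and $\zeta^2\ge\eta\kappa^2/2$. Suppose $C(k+b)/\eta^2\le N\le\eta^2p$. With probability at least $1-3e^{-b}$, the projector $P$ onto the column space of $A=UB+Z$ satisfies*
$$U^\top PU\succeq\phi\big(c_1BB^\top/(\kappa^2p)\big).$$

*Proof.* Almost surely $A$ has rank $N$. Let $\Pi$ project onto a fixed $k$-dimensional subspace containing the rows of $B$. By (G1),
$$\|Z\|^2\le w:=(1+2\eta)^2\kappa^2p,\qquad\|U^\top Z\Pi\|^2\le8\kappa^2(k+b).$$

Given $Z_0$, let $\Pi'$ project onto an $(N-2k)$-dimensional subspace orthogonal to the range of $\Pi$ and to the rows of $U^\top Z_0$. Put $F=U^\top A$. Then $F\Pi'=\zeta U^\top\Gamma\Pi'$, so (G2) gives
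$$F\Pi'F^\top\succeq\tfrac12\zeta^2NI\succeq8\eta^{-1}\kappa^2(k+b)I.$$
Also $F\Pi=B+U^\top Z\Pi$, so
$$F\Pi F^\top\succeq(1-\eta)BB^\top-\eta^{-1}\|U^\top Z\Pi\|^2I.$$
Adding the two bounds gives $FF^\top\succeq(1-\eta)BB^\top$.

Finally, $A^\top A=F^\top F+Z^\top(I-UU^\top)Z\preceq F^\top F+wI$. Hence
$$U^\top PU=F(A^\top A)^{-1}F^\top\succeq F(F^\top F+wI)^{-1}F^\top=\phi(FF^\top/w).$$
The claim follows from $(1-\eta)/(1+2\eta)^2\ge c_1$. ∎

**Lemma A.3.** *Under the hypotheses of Theorem 4.1, set*
$$p_*=\max\{8(1+\varepsilon)L/\gamma,\ N/d\},\qquad D^2=(1-2\eta)p_*\Delta^2.$$
*With probability at least $1-(K^2+6T)e^{-b}$, the vectors $V_T^\top\theta_k^*$ are at pairwise distance at least $D$.*

*Proof.* If $T=1$, then (2) gives $p_*=N/d$, and we apply (3) to each normalized difference of optimal models. Now let $T\ge2$ and $\kappa=\kappa_1$.

*Recursion.* Take a thin singular value decomposition $\Theta=USR^\top$. Its rank is at most $K$; write $x_j=S_{jj}^2>0$. Put
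$$P_t=R^\top V_tV_t^\top R,\qquad Q_t=U^\top W_tW_t^\top U.$$
The two matrices orthonormalized in round $t$ have conditional means $U(SR^\top V_t)$ and $R(SU^\top W_t)$. Each has fresh $\kappa$-dominated noise. Lemma A.2 gives
$$Q_t\succeq\phi\Big(\frac{c_1SP_tS}{\kappa^2M}\Big),\qquad P_{t+1}\succeq\phi\Big(\frac{c_1SQ_tS}{\kappa^2d}\Big).$$
By (3) and induction, $P_t\succeq\operatorname{diag}(p_t(x_j))$, where $p_1=(1-\eta)N/d$ and
$$\frac1{p_{t+1}(x)}=1+\frac{\kappa^2d}{c_1x}+\frac1{\Lambda(x)p_t(x)},\qquad\Lambda(x)=\frac{c_1^2x^2}{\kappa^4Md}.$$

Let $x_0=m\Delta^2/2$ and $w=x_0/x$. Then
$$\Lambda(x)=\frac{c_1^2}{(1+2\eta)^2}\frac\lambda{w^2}\ge(1-\varepsilon)\lambda\Big(\frac{1+\eta}w\Big)^2.$$
The hypotheses give $m\gamma\ge C_\varepsilon d$ and $\lambda\ge C_\varepsilon^2/16$. So for $w\le2$ we have $\kappa^2d/(c_1x)\le1$ and $\Lambda(x)\ge2$. By (2), $\frac Nd((1-\varepsilon)\lambda)^{T-1}\ge p_*$. Unrolling the recursion gives, for $w\le2$,
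$$\frac1{p_T(x)}\le4+\frac1{(1-\eta)p_*}\Big(\frac w{1+\eta}\Big)^{2(T-1)}.\tag{5}$$

*A linear minorant.* Let $q=\min\{2(T-1),1/\eta\}\ge2$ and $f(w)=1+q(1-w)$. We claim that
$$p_T(x)\ge(1-2\eta)p_*f(w)\quad\text{for all }x>0.\tag{6}$$
This is trivial unless $f(w)>0$, that is, $w<1+1/q$. In that case
$$\big((1+\eta)/w\big)^{2(T-1)}\ge w^{-q}\ge f(w).$$
The first inequality is clear if $q=2(T-1)$, and otherwise follows from $w<1+\eta$. The second is convexity. Since $p_*\le12/C_\varepsilon$, we also have $4p_*f(w)\le\eta$. Thus (5) is at most $(\eta+\frac1{1-\eta})/(p_*f(w))$, which proves (6).

*Averaging over singular directions.* A difference $v=\theta^*_k-\theta^*_l$ equals $\Theta^\top a$, where $a$ is the difference of the uniform probability vectors on the two clusters. Hence $\|a\|^2\le2/m$. The coordinates $v_j$ of $R^\top v=SU^\top a$ therefore satisfy
$$\sum_jv_j^2\,\frac{x_0}{x_j}\le\Delta^2\le\sum_jv_j^2.$$
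It follows that $\sum_jv_j^2f(x_0/x_j)\ge\Delta^2$. By (6), $\|V_T^\top v\|^2\ge\sum_jv_j^2p_T(x_j)\ge D^2$. ∎

**Lemma A.4.** *Consider rows $a_{s(i)}+\xi_i\in\mathbb R^N$. Suppose the centers $a_k$ are at pairwise distance at least $D$, and the $\xi_i$ are independent and $\kappa$-dominated. If $b\le N$ and*
$$D^2\ge8(1+50\eta)\kappa^2(\log M+b),\qquad D^2\ge C\eta^{-2}\kappa^2(\omega+KN/m),\tag{7}$$
*then Algorithm 2 succeeds with probability at least $1-(K+1)e^{-b}$.*

*Proof.* Let $\Xi_S$ be the matrix with rows $\xi_i$, $i\in S$. Apply (G1) with deviation parameter $|S|\log(eM/|S|)+|S|+b$, and take a union bound. With probability at least $1-e^{-b}$,
$$\|\Xi_S\|^2\le C\kappa^2\big(|S|\log(eM/|S|)+N\big)\quad\text{for all }S\ne\emptyset.\tag{8}$$
Call a list *accurate* if every candidate is within $3\eta D$ of a center and every center is within $3\eta D$ of a candidate. We first show that (7) and (8) make all lists accurate. We use $K\le M/m$ throughout.

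*Option I.* Write the matrix of the other rows as $\bar A+\Xi$, where $\bar A$ holds the centers. Let $\Pi$ be the spectral projector. Since $\bar A$ has rank at most $K$, we have $\|(\bar A+\Xi)(I-\Pi)\|\le\|\Xi\|$. Therefore
$$\|(I-\Pi)a_k\|\le2\|\Xi\|/\sqrt{m-1}\le\eta D/2.$$
For every $S$ of size $\lceil m/4\rceil$,
$$\sum_{j\in S}\|\Pi\xi_j\|^2\le K\|\Xi_S\|^2\le|S|\eta^2D^2/4.$$
So fewer than $m/4$ projected rows lie farther than $\eta D$ from their centers. Call the others good. Each cluster has at least $m-1-m/4\ge m/2$ good rows, so all good rows are listed. Every listed row is within $2\eta D$ of a good row. The list is accurate.

*Option II.* Since $\ell\ge m/(2K)$, the mean noise of any $\ell$-set $S$ has norm at most $\|\Xi_S\|/\sqrt\ell\le\eta D$. The mean of a larger set is the average of the means of its $\ell$-subsets. Hence any $m-1$ rows from one cluster give a candidate within $\eta D$ of its center. Conversely, every set of $m-1$ rows contains $\ell$ rows from one cluster. So every candidate is within $3\eta D$ of a center.

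*Classification.* Pruning an accurate list leaves exactly one point $\hat a_k$ within $3\eta D$ of each $a_k$. The list of client $i$ is independent of $\xi_i$; condition on it being accurate. For row $i$ to prefer $\hat a_l$ to $\hat a_{s(i)}$, the component of $\xi_i$ along $\hat a_l-\hat a_{s(i)}$ must be at least $D/2-6\eta D$. This has probability at most
$$\exp\big(-(1-12\eta)^2D^2/(8\kappa^2)\big)\le e^{-b}/M.$$
Take a union bound over $i$ and $l$. If no such error occurs, the points $\hat a(i)$ are within $6\eta D$ of each other inside a cluster, and at least $(1-6\eta)D$ apart across clusters. ∎

**Proof of Theorem 4.1.** Since $n\ge\gamma/4\ge C_\varepsilon L/4$, Lemma A.1 reduces the claim to the conditioned ideal run at a cost of $\delta/2$. The separation in Lemma A.3 satisfies
$$D^2/\kappa_T^2\ge(1-4\eta)p_*\gamma\ge\max\{8(1+50\eta)L,\ N\gamma/(2d)\}.$$
We have $L\ge C_\varepsilon\omega$ and $\gamma/d\ge C_\varepsilon M/m^2\ge C_\varepsilon K/m$, so (7) holds. Apply Lemma A.4 given $V_T$. The remaining failure probability is at most $(K^2+6T+K+1)e^{-b}\le\delta/2$. ∎

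### A.3 Lower bounds and sharp thresholds

**Proof of Theorem 4.2.** For part 1, let $\delta\to0$ slowly enough that $b=o(\min(N_1,\log M))$. Then $L=(1+o(1))\log M$, and Theorem 4.1 applies with $\varepsilon/2$ in place of $\varepsilon$.

For part 2, let $N=\lfloor(1-\varepsilon)N_1\rfloor$, so that $N\to\infty$ and $N=o(d)$. Let $V$ be an orthonormal basis of an $N$-dimensional space containing the broadcast models. It is independent of the rotation. So with probability $1-o(1)$, the vectors $a_k=V^\top\theta_k^*/\tau$, $k=1,2$, satisfy
$$\|a_k\|=o(1),\qquad n\|a_1-a_2\|^2=8(1-\varepsilon+o(1))\log M.$$
Condition on such a $V$ and rotation, and reveal both.

A client's losses are functions of its $n$ pairs $(V^\top x,y/\tau)$. In cluster $k$ these have law $\mathsf P_k=\mathcal N(0,\Sigma_k)^{\otimes n}$, where
$$\Sigma_k=\begin{pmatrix}I&a_k\\a_k^\top&1\end{pmatrix}.$$
Let $\Sigma_0=(\Sigma_1+\Sigma_2)/2$ and $\mathsf Q=\mathcal N(0,\Sigma_0)^{\otimes n}$. The eigenvalues $\nu_j$ of $\Sigma_k^{-1/2}(\Sigma_0-\Sigma_k)\Sigma_k^{-1/2}$ satisfy
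$$\sum_j\nu_j^2=(1+o(1))\|a_1-a_2\|^2/2=o(1).$$

Under $\mathsf Q$, the variable $\log(d\mathsf Q/d\mathsf P_k)$ is a sum of $n$ independent copies of $\frac12\sum_j(\nu_jG_j^2-\log(1+\nu_j))$, with independent standard Gaussians $G_j$. Its mean is $(1-\varepsilon+o(1))\log M$ and its variance is $O(\log M)$. By Chebyshev's inequality, both log-ratios are at most $(1-\varepsilon/2)\log M$ with $\mathsf Q$-probability at least $1/2$.

The Bayes error for one client is therefore
$$\tfrac12\int\min(d\mathsf P_1,d\mathsf P_2)\ge\tfrac14M^{-1+\varepsilon/2}.$$
The clients are independent, and the partition determines their labels up to one swap. So the success probability is at most $2(1-\frac14M^{-1+\varepsilon/2})^{2m}\to0$. ∎

**Lemma A.5.** *Let $\vartheta$ be a random parameter, and let a transcript have law $\mathsf P_\vartheta$ given $\vartheta$. For a fixed law $\mathsf Q$, put $\mathcal I=2\,\mathbb E\,\mathrm{KL}(\mathsf P_\vartheta\|\mathsf Q)$. Suppose $\xi=\xi(\vartheta)$ satisfies $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\|v\|^2/2}$ for all $v$. If $B$ is a function of the transcript with $N$ rows and $\|B\|\le1$, then*
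$$\mathbb E\|B\xi\|^2\le(\sqrt N+\sqrt{\mathcal I})^2.$$

*Proof.* For fixed $B$, $0<a<1$ and $G\sim\mathcal N(0,I_N)$,
$$\mathbb Ee^{a\|B\xi\|^2/2}=\mathbb Ee^{\sqrt a\langle B^\top G,\xi\rangle}\le\mathbb Ee^{a\|G\|^2/2}=(1-a)^{-N/2}.$$
Apply the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$, with $P$ the joint law and $Q$ the product of the prior and $\mathsf Q$. It gives
$$\mathbb E\|B\xi\|^2\le\frac{\mathcal I-N\log(1-a)}a\le\frac{\mathcal I}a+\frac N{1-a}.$$
Minimize over $a$. ∎

The hypothesis on $\xi$ holds for a vector of fair signs. It also holds for $\sqrt{d'}\,u$, with $u$ uniform on the unit sphere of $\mathbb R^{d'}$.

**Proof of Theorem 4.3.** Let $d'=\dim E=(1-o(1))d$. We may assume $N<d'$, since otherwise the bound exceeds one. Then also $N<2mn$. Put $\rho^2=1-1/\psi$, so that $\gamma_0=4n\rho^2$.

*Step 1: a query game.* For the $2m$ planted clients, subtract $\langle\mu,x\rangle$ from each response and rescale to unit variance. Stack the $E$-components of one round's features into $X\in\mathbb R^{2mn\times d'}$. Then
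$$y=\rho\,z\circ Xu+\sqrt{1-\rho^2}\,G,$$
where $G$ is standard Gaussian and $z\circ$ multiplies each entry by its client's sign. The remaining feature components and the other clients' data are independent of $(u,z,X,y)$, so the server can simulate them.

Allow the server two queries per round, each a matrix with $N$ orthonormal columns.

- **(a)** It chooses $V_t$ and receives $y$ and $XV_t$.
- **(b)** If $t<T$, it then chooses $W_t$ and receives $W_t^\top X(I-V_tV_t^\top)$.

If $V_t$ spans the $E$-components of the broadcast models, then (a) determines all residuals, and hence all losses. The $E$-component of a linear combination of gradients is then $X^\top w$ for a known $w$, which (a) and (b) supply. So the game simulates every protocol. By fixing the random seed, we may assume that the server is deterministic.

*Step 2: stopping.* Define
$$\alpha_t=\|V_t^\top u\|^2,\qquad\bar\alpha_t=\eta^{T-t}\cdot8(1-\eta)^3L_0/\gamma_0=o(1).$$
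Raise an *alarm* just before answer (a) if $\alpha_t>\bar\alpha_t$. Raise one just before answer (b) if some client's responses have squared norm above $(1+\eta)n$.

Let $\mathsf Q$ be the law of the transcript when $X$ and $y$ are independent standard Gaussians. In the *stopped game*, all answers from the first alarm onward are drawn as under $\mathsf Q$. The first alarm has the same law in the stopped and true games. Alarms of the second kind have total probability at most $2mTe^{-c\eta^2n}=o(1)$, since $T\le m$ and $n\gg\log m$.

*Step 3: growth of information.* Work in the stopped game, with $\vartheta=(u,z)$. Let $\mathcal I'_t$ and $\mathcal I_t$ be the quantity $\mathcal I$ of Lemma A.5 after answers (a) and (b) of round $t$, with $\mathcal I_0=0$. Put
$$F_t=(\sqrt N+\sqrt{\mathcal I_{t-1}})^2,\qquad\beta=2mn\rho^2/d'\to\infty.$$
Lemma A.5 gives $\mathbb E\alpha_t\le F_t/d'$.

Before an alarm, twice the conditional divergence of answer (a) is $-2mn\log(1-\rho^2\alpha_t)$. After an alarm it is zero. Since $\bar\alpha_t\le\eta$, the chain rule gives
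$$\mathcal I'_t\le\mathcal I_{t-1}+\beta F_t/(1-\eta).\tag{9}$$

Let $u_\perp=(I-V_tV_t^\top)u$. Condition on $(u,z)$ and on the transcript through (a). Before an alarm, Gaussian conditioning shows that answer (b) has independent Gaussian rows with covariance $I-\rho^2u_\perp u_\perp^\top/(1-\rho^2\alpha_t)$ on $V_t^\perp$. Its mean is
$$\frac\rho{1-\rho^2\alpha_t}\,W_t^\top\big(z\circ y-\rho XV_tV_t^\top u\big)u_\perp^\top.$$
The variance along $u_\perp$ lies in $[1/\psi,1]$. So twice its conditional divergence is at most
$$N\log\psi+\frac{\rho^2}{1-\eta}\big(\|W_t^\top(z\circ y)\|+\rho\|XV_tV_t^\top u\|\big)^2.$$

Before an alarm, the linear map $z\mapsto W_t^\top(z\circ y)$ has norm at most $\sqrt{(1+\eta)n}$. Replace it by zero when this bound fails, normalize it, and apply Lemma A.5. Also $\rho^2\mathbb E\|XV_tV_t^\top u\|^2=2mn\rho^2\mathbb E\alpha_t\le\beta F_t$. Minkowski's inequality now gives
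$$\mathcal I_t\le\mathcal I'_t+N\log\psi+\frac{\rho^2}{1-\eta}\Big(\sqrt{(1+\eta)n}\,\big(\sqrt N+\sqrt{\mathcal I'_t}\big)+\sqrt{\beta F_t}\Big)^2.\tag{10}$$

We have $N,\mathcal I_{t-1}\le F_t$ and $\beta,n\rho^2\to\infty$. Moreover $\beta n\rho^2=(1+o(1))\lambda_0$ and $\log\psi=o(\lambda_0)$. Thus (9) and (10) yield, uniformly in $t$,
$$F_{t+1}\le(1+o(1))\frac{1+\eta}{(1-\eta)^2}\lambda_0F_t\le(1+4\eta)\lambda_0F_t.$$
Since $F_1=N$, Markov's inequality gives
$$\mathbb P(\alpha_t>\bar\alpha_t)\le\frac{N((1+4\eta)\lambda_0)^{t-1}}{d'\bar\alpha_t}.\tag{11}$$
Because $\eta\lambda_0\to\infty$, the sum of these bounds is $1+o(1)$ times the last one. So the probability of an alarm is at most the bound in the theorem.

*Step 4: success without an alarm has probability $o(1)$.* Return to the true game and fix $u$. In answer (b), only the vector $W_t^\top Xu_\perp/\|u_\perp\|\in\mathbb R^N$ has a law depending on $z$. The other components are independent standard Gaussians.

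The conditional density of this vector is at most $(\psi/2\pi)^{N/2}$. Its norm is at most $\|Xu_\perp\|/\|u_\perp\|$, whose square is $\chi^2_{2mn}$. So except with probability $Te^{-cmn}$, it lies in the cube $[-2\sqrt{mn},2\sqrt{mn}]^N$ in every round before an alarm.

Define a *blind game* in which this vector is instead drawn uniformly from the cube. Consider transcripts with no alarm that stay in the cube. For every $z$, the true game's density on them is at most $(4mn\psi)^{NT/2}\le e^J$ times the blind game's density.

Until an alarm, the blind game can be generated from nonadaptive data, with no other access to $z$. For each point of client $i$ in round $t$, supply standard Gaussians $(\tilde x,y)$ with correlation $z_i\rho\sqrt{\bar\alpha_t}$. Set the feature coordinate along $V_tV_t^\top u$ to
$$\sqrt{\alpha_t/\bar\alpha_t}\,\tilde x+\sqrt{1-\alpha_t/\bar\alpha_t}\;\mathcal N(0,1),$$
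and fill the other coordinates with independent standard noise.

Given a client's $y$'s, its Bayes error from these data is $\Phi(-\sqrt S)$. Here $S=\sum\rho^2\bar\alpha_ty^2/(1-\rho^2\bar\alpha_t)$, summed over its points in all rounds. We have $\mathbb ES\le2(1-\eta)L_0$. Since $S\mapsto\Phi(-\sqrt S)$ is convex, the Bayes error is eventually at least
$$\Phi\big(-\sqrt{2(1-\eta)L_0}\big)\ge e^{-(1-\eta/2)L_0}.$$
These data are independent across clients. So in the true game, success without an alarm has probability at most
$$2e^J\big(1-e^{-(1-\eta/2)L_0}\big)^{2m}+o(1)\le2\exp\big(J-2Je^{\eta L_0/2}\big)+o(1)=o(1).\qquad∎$$

**Proof of Theorem 4.4.** Here $\gamma_0=4n/\tau^2$, $\lambda_0=Mn^2/(\tau^4d)$ and $L_0=(1-o(1))\log M$. The lower bound follows from Theorem 4.3, whose accuracy parameter can be taken arbitrarily small.

For the upper bound, take $N=\lceil(1+\varepsilon/2)N_T\rceil$, so that $N=o(\min(M,d))$. Fix $\eta$ to be a small multiple of $\varepsilon/T$. Let $\delta\to0$ slowly enough that $b=o(\min(N,\log M))$. Modify Algorithm 1 in two ways:

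- Use the whole batch for both losses and gradients, so that $n_t=n$ and $H_t'=H_t$.
- Project the noisy gradient sums onto $V_t^\perp$ before orthonormalizing.

The proof of Lemma A.1 still applies. We therefore analyze the ideal run, with $\kappa^2=(1+2\eta)\tau^2/n\to0$. This run is a strategy in the query game. By (11), with probability $1-o(1)$ we have $\alpha_t\le\bar\alpha_t=o(1)$ for all $t<T$.

Fix such a round, and write $a=V_t^\top u$ and $H_t=zu^\top+\Xi$. Lemma A.2 with $U=z/\sqrt M$ gives
$$\|W_t^\top z\|^2\ge M\phi(c_1\alpha_t/\kappa^2)\ge\frac{c_1M\alpha_t}{\kappa^2+\alpha_t}.\tag{12}$$
Condition also on $H_tV_t$ and $A_t$, which fixes $W_t$. By (4) and Gaussian conditioning, $H_t(I-V_tV_t^\top)$ has mean $\tilde zu_\perp^\top$, where
$$\tilde z=z-\frac{\Xi V_ta}{\tau^2-\alpha_t}.$$
Its rows remain independent Gaussians with covariance $\preceq(\kappa^2-\zeta_t^2)I$.

By (G1), $\|\tilde z-z\|\le4\kappa\sqrt{M\alpha_t}$ with probability $1-o(1)$. By (12), this is $o(\|W_t^\top z\|)$. Apply Lemma A.2 inside $V_t^\perp$, with $U=u_\perp/\|u_\perp\|$. Since $\|u_\perp\|^2=1-o(1)$, it gives
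$$\alpha_{t+1}\ge(1-o(1))\,\phi\big(c_1\|W_t^\top z\|^2/(\kappa^2d)\big).$$
Combine this with the first inequality in (12) and with $\kappa^2d/M\to0$:
$$\frac1{\alpha_{t+1}}\le2+\frac{1+o(1)}{(1-14\eta)\lambda_0\alpha_t}.$$

Now start from (3), and note that $N\lambda_0^{T-1}/d\asymp(\log M)/n\to0$. With probability $1-o(1)$, the projected centers $\pm V_T^\top u$ then have squared distance
$$4\alpha_T\ge8\kappa^2(1-CT\eta)(1+\varepsilon/2)\log M\ge D^2:=8\kappa^2(1+\varepsilon/4)\log M.$$
Both clusters have at least $M/3$ clients with probability $1-o(1)$. With this size bound, (7) holds for Option I, and Lemma A.4 completes the proof. ∎

### A.4 Consequences

**Proof of Corollary 4.5.** For fixed $T$, both $N\gamma\lambda^{T-1}/d$ and $N\gamma_0\lambda_0^{T-1}/d$ equal
$$d^{\,e_N+e_n-1+(T-1)(2e_n+e_M-1)+o(1)}.$$
The exponent is positive at $T=T^*$ and negative for $T<T^*$. Let $\delta\to0$ slowly. Then $L=d^{o(1)}$ and $L_0=\Theta(\log d)$, and the other hypotheses of Theorems 4.1 and 4.3 hold. Apply the two theorems. ∎

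**Proof of Corollary 4.6.** Fix a cluster and a round. Let $G$ be the standard Gaussian matrix of its $n'\ge mn$ features, with the standardized noise appended as a last column. By (G1), (G2) and a union bound, $\|G^\top G/n'-I\|\le\varrho$ for all clusters and rounds, with probability at least $1-\delta$.

If the current error is $e=\theta_k-\theta_k^*$, the next error consists of the first $d$ coordinates of $(I-G^\top G/n')(e,-\sigma)$. Its norm is at most $\varrho(\|e\|+\sigma)$. Iterating from $\|e\|=1$ gives the claim. ∎
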